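# The price of standby modes: time exponents of fixed-order idle energy scheduling for an industrial furnace

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies the time needed to minimise the idle energy of a machine that processes $n$ tasks with release times and deadlines in a fixed order. Benedikt et al. gave an $O(n^3)$ algorithm for concave idle energy functions, which covers a continuously controlled bilinear furnace, and left the non-concave case open. We restrict the same furnace to $k$ fixed standby temperatures, bounded away from the ambient temperature, and determine up to an additive constant the exponent of $n$ needed to compute a schedule to high accuracy. The lower bounds assume the Strong Exponential Time Hypothesis for randomised algorithms. For Lebesgue-almost every choice of the temperatures, the exponent is $k/2+O(1)$. If $k$ is large and the reheating times are $q,2q,\dots,kq$, then for almost every $q$ the exponent lies between $k-3$ and $k+2$. One dynamic programme attains both upper bounds. The lower bounds hold with the machine fixed in advance, and with task data that are integers of size $O(n)$ in a time unit depending only on the machine.

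## 1. Introduction

An industrial furnace saves energy if it is allowed to cool between tasks. Scheduling models usually describe this option by a *transition graph* with finitely many standby modes. Benedikt et al. (2021) instead let the temperature vary continuously. They proved that the resulting *idle energy function* is concave, and that concavity allows a fixed sequence of $n$ tasks to be timed optimally in $O(n^3)$ steps. Their Remark 2 asks whether polynomial time is possible without concavity.

The most natural non-concave functions come from the transition graphs that they compare against, in which the same furnace may hold only a few prescribed temperatures. Such a graph looks like a simplification of the continuous model. We show that, under a standard hypothesis, it is much harder to optimise accurately. The exponent of $n$ grows linearly with the number $k$ of standby temperatures, and this happens for almost every choice of them.

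The rate of growth depends on arithmetic. Each mode has a switching time and a switching energy, which together form a vector in the plane. For typical temperatures, the roughly $n^k$ sums of these vectors spread over two dimensions, and only $n^{k/2+O(1)}$ of them can lie on a time–energy trade-off curve. If the switching energies are commensurable, the sums collapse onto a few lines and this saving disappears. We prove that in both situations no algorithm does essentially better than tracing the curve.

### 1.1. Related work

Mode-based models of idle production machines go back to Mouzon et al. (2007). Gerards and Kuper (2013) treated concave idle energy functions with disjoint execution windows, and Benedikt et al. (2021) allowed arbitrary windows and a fixed order. The transition graph of a furnace used here is that of Benedikt, Šůcha and Hanzálek (2020), who observed that its energy function is discontinuous. If all switching times are multiples of a common time step, the time-indexed method of Aghelinejad et al. (2019) applies.

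Fixed-order problems are also known as timing problems; see the survey by Vidal et al. (2015). The closest hardness result known to us is due to Hashimoto et al. (2006). They proved NP-hardness when every pair of consecutive activities has its own general cost function, supplied as part of the input. They also used dynamic programming over piecewise-linear functions, as we do. Here, all idle periods share one function, which is dictated by the furnace and does not change with the instance.

Our lower bounds start from the Subset Sum bound of Abboud et al. (2022). Related bounds for scheduling, such as those of Bringmann et al. (2026), concern the dependence on large numbers in the input. Having only $k$ distinct numbers often makes a problem easy: knapsack with $k$ item types is an integer programme in $k$ variables, to which Lenstra (1983) applies. Our results show that execution windows rule out an analogous algorithm.

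Keeping only undominated partial solutions is an idea of Nemhauser and Ullmann (1969). Beier and Vöcking (2004) bounded their number for knapsack with independent random profits. In our setting only $k$ numbers are random, and the tasks may be chosen after seeing them.

### 1.2. Contributions and outline

We fix a bilinear furnace and a lowest permitted standby temperature above the ambient one. Write $\gamma$ for the best exponent of $n$ with which a schedule can be computed to high accuracy (Definition 2.1). All lower bounds assume the Strong Exponential Time Hypothesis for randomised algorithms (SETH). The upper bounds are unconditional.

1. For $k\ge2$ and almost every choice of $k$ standby temperatures, $k/2-O(1)\le\gamma\le k/2+2$. If no spacing between modes is large compared with their total span, the lower bound is $(k-3)/2$ (Theorem 5.3).
2. For large $k$ and almost every $q$, the modes with reheating times $q,\dots,kq$ give $k-3\le\gamma\le k+2$ (Theorem 5.3).
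3. If a transition graph with $k$ standby modes is part of the input, an exact optimum can be found with exponent $k+2$. For large $k$, no exponent below $k-3$ is possible (Theorem 3.3 and Corollary 5.4).

Section 2 states the problem, and Section 3 gives the algorithm. Section 4 constructs the hard instances. Section 5 establishes the arithmetic properties of the modes and derives the main theorem. Section 6 compares the results with existing approaches, and Section 7 concludes.

## 2. Problem statement

Tasks $1,\dots,n$ have processing times $p_i$, release times $r_i$ and deadlines $\tilde d_i$. They run in this order, without preemption, on one machine. Replacing each start time $s_i$ by $x_i=s_i-\sum_{l<i}p_l$ removes the processing times. A feasible schedule is then a real sequence $x_1\le\dots\le x_n$ with each $x_i$ in a given *window* $[\underline x_i,\overline x_i]$. We assume that one exists. After propagating release times, we may also assume $\underline x_1\le\dots\le\underline x_n$.

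A transition graph $G$ has modes $0,\dots,k$. Mode $j$ has a switching time $\tau_j\ge0$ and a switching energy $e_j\ge0$, both counted there and back, and a holding power $P_j\ge0$. Mode $0$ is the processing mode, with $\tau_0=e_0=0$. The objective is to minimise $\sum_{i<n}E_G(x_{i+1}-x_i)$, where

$$E_G(t)=\min\{e_j+P_j(t-\tau_j):\ \tau_j\le t\}.\tag{1}$$

We write $v_j=(\tau_j,e_j)\in\mathbb R^2$.

The temperature $\theta$ of the furnace, measured from the ambient temperature, obeys

$$\dot\theta=-\alpha\theta+\beta u-\rho\theta u,\qquad 0\le u\le\bar u .$$

The constants $\alpha,\beta,\rho,\bar u$ and the operating temperature $\theta_0$ are fixed positive rationals. As in Benedikt et al. (2021), we assume $(\beta-\rho\theta_0)\bar u>\alpha\theta_0$. Put $\lambda=\alpha+\rho\bar u$ and $\theta_\infty=\beta\bar u/\lambda>\theta_0$.

To use a standby temperature $\theta$, the furnace cools with $u=0$, holds $\theta$, and reheats with $u=\bar u$. The reheating time, switching time, switching energy and holding power are

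$$h(\theta)=\frac1\lambda\ln\frac{\theta_\infty-\theta}{\theta_\infty-\theta_0},\qquad \tau(\theta)=\frac1\alpha\ln\frac{\theta_0}{\theta}+h(\theta),\qquad e(\theta)=\bar u\,h(\theta),\qquad P(\theta)=\frac{\alpha\theta}{\beta-\rho\theta}.$$

The idle energy function $E$ of the continuously controlled furnace is given by $E(\tau(\theta))=e(\theta)$. Differentiation yields $E'(\tau(\theta))=P(\theta)>0$, and hence $E''<0$. Fix $\theta_{\min}\in(0,\theta_0)$, and let $\kappa$ be the ratio of the maximum to the minimum of $|E''|$ on $[0,\tau(\theta_{\min})]$.

A *machine* is a tuple $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ with $\theta_0>\theta_1>\dots>\theta_k>\theta_{\min}$. Its transition graph has $\tau_j=\tau(\theta_j)$, $e_j=e(\theta_j)$ and $P_j=P(\theta_j)$. The lines in (1) are tangents of $E$, so strict concavity gives the following properties, with $\tau_{k+1}=\infty$.

- **(P1)** $E_G\ge E$, and $E_G(t)=e_j+P_j(t-\tau_j)$ on $[\tau_j,\tau_{j+1})$.
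- **(P2)** For $j\ge1$, the left limit of $E_G$ at $\tau_j$ is strictly greater than $e_j$.

The mode parameters are real numbers, so the model of computation must be specified. Data have *precision* $L$ if they are multiples of $2^{-L}$ and at most $2^L$.

**Definition 2.1 (Exponent of a machine).** Consider randomised algorithms that take tasks of precision $L$ and return, with probability at least $2/3$, a feasible schedule whose energy is within $2^{-L}$ of the optimum. An algorithm may depend on $\boldsymbol\theta$ and may request $2^{-l}$-approximations of the temperatures at a cost of $l$ steps. The exponent $\gamma(\boldsymbol\theta)$ is the infimum of all $\gamma$ for which such an algorithm runs in time $n^\gamma(L+\log n)^{O(1)}$.

Writing the output already forces $\gamma(\boldsymbol\theta)\ge1$. In running times and estimates, implied constants may depend on $k$ and the machine. Additive constants in the exponents do not. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the distance to the nearest integer.

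**Remark 1.** Direct transitions between standby temperatures would not change (1). Since $u=\dot\theta/(\beta-\rho\theta)+P(\theta)$, a trajectory that starts and ends at $\theta_0$ consumes $\int P(\theta(t))\,dt$. The function $P$ is increasing. Among trajectories whose lowest temperature is $\theta_j$, the one that cools, holds and reheats is pointwise the lowest.

## 3. Scheduling algorithm and complexity analysis

In this section we compute the optimal energy of each prefix of the task sequence as a function of its last start time. The main point is to count the pieces of these functions.

### 3.1. Definitions

Let $V_1=0$ on the first window. On the window of task $i+1$, let

$$V_{i+1}(y)=\min\{V_i(x)+e_j+P_j(y-x-\tau_j):\ 0\le j\le k,\ x\in[\underline x_i,\overline x_i],\ x+\tau_j\le y\}.\tag{2}$$

The optimum is $\min V_n$. By induction, each $V_i$ is finite, lower semicontinuous and piecewise linear, with slopes in $\{0,P_0,\dots,P_k\}$. Put $\bar P=\max_jP_j$. The last idle period can always be prolonged, so

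$$V_i(x)-\bar Px\ \text{ is non-increasing in }x.\tag{3}$$

**Definition 3.1 (Anchor, corner).** A point $(x,V_i(x))$ is an *anchor* if $x$ is an end of the window of task $i$. It is a *corner* of $V_i$ if it is an anchor, or if $V_i$ is concave in no neighbourhood of $x$.

There are at most $2n$ anchors. They play the role of the supports of Benedikt et al. (2021).

### 3.2. Finding an energy-optimal schedule

**Lemma 3.2.** Every corner is the sum of an anchor and a vector $\sum_{j=1}^kc_jv_j$ with integers $0\le c_j\le n$.

*Proof.* Let $(y,V_{i+1}(y))$ be a corner with $y$ inside the window, and let $(x,j)$ attain the minimum in (2). Suppose that $x+\tau_j<y$, or that $x$ does not give a corner of $V_i$. In the first case, vary $y$ with $x$ fixed. In the second, vary $x$ and $y$ together and use the local concavity of $V_i$.

In either case, $V_{i+1}$ is bounded above near $y$ by an affine function that agrees with it at $y$. A lower semicontinuous piecewise-linear function with this property is continuous at $y$, and its left slope is at least its right slope. It is therefore concave near $y$, a contradiction.

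Hence the corner equals a corner of $V_i$ plus $v_j$, and the lemma follows by induction. ∎

**Theorem 3.3.** Fix $k$. For tasks and a transition graph of precision $L$, an optimal schedule can be found in time $n^{k+2}(L+\log n)^{O(1)}$. Suppose in addition that the mode parameters are $O(1)$ and that, for some $0<\sigma\le1$,

$$\Big|\sum_{j=1}^kc_jv_j\Big|\ge\sigma\quad\text{for all }c\in\mathbb Z^k\text{ with }0<|c|_\infty\le n.\tag{4}$$

Then the same algorithm takes time $n^3\sigma^{-1}(L+\log n)^{O(1)}$.

*Proof.* Between consecutive corners, $V_i$ is concave and so has at most $k+2$ pieces. To evaluate (2), compute the running minimum of $V_i(x)-P_jx$ for each $j$, and take the lower envelope of the $k+1$ resulting candidates. The number of operations is linear in the number of corners of $V_i$. A schedule is recovered by backtracking.

By Lemma 3.2, the abscissae of corners are multiples of $2^{-L}$. A running minimum is attained at a corner or at the right end of its range. By induction, the intercepts of all pieces are therefore multiples of $2^{-2L}$. Every breakpoint is a corner or an intersection of two such lines, so all numbers have $O(L+\log n)$ bits.

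Each anchor accounts for at most $(n+1)^k$ corners of $V_i$. Summing over anchors and tasks gives the first bound.

Under (4), list the corners of $V_i$ arising from one anchor in order of increasing $x$. By (3), both $x$ and $\bar Px-V_i(x)$ are non-decreasing along the list. By Lemma 3.2, their sum changes by $O(n)$ in total. By (4), it increases by $\Omega(\sigma)$ from each corner to the next. The list thus has $O(n/\sigma)$ entries, which gives the second bound. ∎

The next lemma transfers the algorithm to real mode parameters. Because $E_G$ is discontinuous, it needs an assumption.

**Lemma 3.4.** Suppose that a machine satisfies

$$\Big\|\sum_{j=1}^kc_j\tau_j\Big\|=\Omega(|c|^{-k-1})\quad\text{for all non-zero }c\in\mathbb Z_{\ge0}^k.\tag{5}$$

Round all mode parameters up to multiples of a sufficiently small power of two $\zeta=2^{-O(L+\log n)}$. For tasks of precision $L$, every optimal schedule for the rounded graph is then within $2^{-L}$ of optimal for the machine.

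*Proof.* Take an optimal schedule $x$ for the machine, with modes $j_1,\dots,j_{n-1}$. For all $i\le i'$,

$$\underline x_i+\sum_{l=i}^{i'-1}\tau_{j_l}\le\overline x_{i'}.$$

If the sum is non-zero, apply (5) to $2^L$ times its coefficient vector. This shows that the inequality has slack at least $2^{-O(L+\log n)}$. All these inequalities therefore hold for the rounded times $\hat\tau_j$ too. Put

$$x_i'=\min_{i'\ge i}\Big(\overline x_{i'}-\sum_{l=i}^{i'-1}\hat\tau_{j_l}\Big),\qquad \hat x_i=\min(x_i+i\zeta,\ x_i').$$

Both $(x_i+i\zeta)_i$ and $(x_i')_i$ have $i$th increment at least $\hat\tau_{j_i}$, and so does $\hat x$. Moreover, $\hat x$ respects the windows and $|\hat x_i-x_i|\le n\zeta$. The rounded optimum thus exceeds the true one by at most $O(n^22^L\zeta)$.

Conversely, a mode available in an idle period for the rounded graph is also available for the machine. The true energy of any schedule therefore exceeds its rounded energy by at most $O(n2^L\zeta)$. ∎

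## 4. Hard instances for a fixed machine

We now encode Subset Sum without altering the machine. Each number is represented by a long sequence of tasks that has just two economical timings. These consume almost the same energy, and their durations differ by a tiny amount proportional to the number. We must realise a prescribed difference using the given modes, and make every mixture of the two timings wasteful.

### 4.1. Definitions

Put $v(t)=(t,E(t))$. For $s<t$, define the *lens*

$$Z(s,t)=\{(D,\Phi):\ 0<D<t-s,\ \ E(t)-E(t-D)<\Phi<E(s+D)-E(s)\}.$$

By concavity, the lens is open and convex, and it grows when $[s,t]$ grows. It is invariant under $w\mapsto v(t)-v(s)-w$.

A vector $w\in\mathbb R^2$ will record how much later, and how much more expensive, one timing currently is than the other. In the next idle period the later timing uses a short mode $a$, while the earlier one uses a long mode $b$ and overtakes it.

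**Definition 4.1 (Step).** A *step* leads from $w$ to $w'$ using modes $1\le a\le b\le k$. Its *defect* is $v_b-v_a-w-w'$. We allow four kinds of step.

- *Plain:* $a=b$ and $w=w'=0$.
- *Opening:* $a<b$, $w=0$ and $w'=v_b-v_a$.
- *Reflection:* $a<b$, $w\in Z(\tau_a,\tau_b)$ and $w'=v_b-v_a-w$.
- *Closing with defect $\delta$:* $a<b$, $w=v_b-v_a-\delta$ and $w'=0$.

**Definition 4.2 (Switch).** A *switch with defect $\delta$* consists of an opening step, a sequence of reflections, and a closing step with defect $\delta$. Each step starts at the vector where the previous one ends.

**Explanatory example.** For illustration, take $E(t)=12t-t^2$ and switching times $1,2,4,5$. Opening with times $(2,4)$ gives $w=(2,12)$. Reflecting with times $(1,5)$ gives $(2,12)$ again, and closing with times $(2,4)$ has defect zero. The two timings have idle periods $(2,5,2)$ and $(4,1,4)$. Both last $9$ and consume $75$. Crossing from the first to the second gives the periods $(2,3,4)$, which consume $80$.

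### 4.2. Construction of switches

For $1\le j<k$, call $[\tau_j,\tau_{j+1}]$ *cell* $j$, and put $g_j=v_{j+1}-v_j$. Different cells give vectors with different slopes. Write $g(c)=\sum_jc_jg_j$. We use the constants

$$R=\lceil3000\kappa^3\rceil,\qquad \varrho=\frac1{150\kappa},\qquad l_0=\frac{\varrho}{16\kappa},\qquad C_0=\lceil16R+4/l_0\rceil .$$

A machine with $k\ge2$ is *fine* if no cell is longer than $(\tau_k-\tau_1)/C_0$. This implies $k>C_0$.

**Lemma 4.3.** For every machine with $k\ge C_0$, there are a set $U$ of at least $k-C_0$ cells, compact sets $K_{ab}\subset Z(\tau_a,\tau_b)$, and $\eta_0>0$ with the following property.

Whenever $N\ge2$, $c\in\mathbb Z^U$, $|c|_\infty\le N$ and $|g(c)|\le\eta_0$, there is a switch with defect $g(c)$ and $O(N)$ steps in which each reflection with modes $a,b$ starts in $K_{ab}$. Its modes can be computed in time $N(\log N)^{O(1)}$. For a fine machine, $U$ contains all $k-1$ cells.

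*Proof.* **Moves.** Let $w\in Z(s,t)$, where $[s,t]\subseteq[\tau_1,\tau_k]$ has interior disjoint from cell $j$. If the interval lies to the right of the cell, reflect with modes $(j+1,k)$ and then $(j,k)$. If it lies to the left, use $(1,j)$ and then $(1,j+1)$. The lenses are nested, so both reflections are allowed. Together they lead from $w$ to $w+g_j$. We call this pair of steps, or its reverse, a *move*.

**Normalisation.** Choose two adjacent cells of smallest total length $\ell$, and call them the *steering cells*. Any $2R$ consecutive cells have total length at least $R\ell$. The inner range $[\tau_{2R+1},\tau_{k-2R}]$ contains at least $8R$ cells, so its length is at least $4R\ell$. The end of this range that is farther from the steering cells is therefore at distance at least $R\ell$ from them. At least $2R$ cells lie beyond that end.

Now translate, scale and possibly reverse the time axis, subtract an affine function from $E$, and scale $E$. These operations act on all lenses and cell vectors by one invertible linear map, so they preserve the rule for moves. We may thus assume that

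- the steering cells cover $[-\ell,0]$, and the chosen end is at $1$;
- $E(0)=E'(0)=0$ and $1\le-E''\le\kappa$.

It follows that $\ell\le1/R$, that the inner range lies in $[-2,1]$, and that the cells extend at least to $B=1+R\ell\le2$. A cell of length $l$ inside $[-3,3]$ has a vector of norm at most $4\kappa l$.

Let $U$ consist of the cells inside $[-3,3]$ of length at most $l_0$. Their vectors have norm at most $\varrho/4$. At most $4R+3/l_0$ cells are omitted, so $|U|\ge k-C_0$.

If the machine is fine, the total length $S$ of the cells satisfies $S\le3+4RS/C_0$, so $S\le4$. Each of the two outer parts then has length at most $1/2$, and each cell has length at most $l_0$. No cell is omitted in this case.

**Steering.** Let $g,g'$ be the vectors of the steering cells. Put $\Lambda=\mathbb Zg+\mathbb Zg'$ and $Z=Z(0,B)$. Moves by $\pm g$ and $\pm g'$ are allowed between points of $Z$. Each coset of $\Lambda$ tiles the plane with parallelograms, so any segment can be followed along tile edges at distance at most

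$$|g|+|g'|\le4\kappa\ell\le\varrho/5.$$

The lenses $Z(0,1/3)$ and $Z(2/3,1)$ have vertical thickness at least $1/36$ at $D=1/6$, and their boundary curves are $\kappa$-Lipschitz. They therefore contain closed discs of radius $\varrho$, with centres $o_1$ and $o_2$ respectively. By convexity, $Z$ contains the closed $\varrho$-neighbourhood of the segment $o_1o_2$.

Let $Y$ be the closed $\varrho/2$-neighbourhood of that segment. Any two points of $Y$ that are congruent modulo $\Lambda$ are joined by $O(1)$ steering moves within a fixed compact subset of $Z$.

A cell $j\in U$ is disjoint from at least one of $[0,1/3]$ and $[2/3,1]$. From any point of $Y$, steer to within $\varrho/4$ of the corresponding centre. Both moves $\pm g_j$ are allowed there, and both end in $Y$. By repeating this, we can go from $w\in Y$ to $w-g(c)$ in $O(N)$ moves, provided that $w-g(c)\in Y$.

**Reaching $Y$.** Both $0$ and $1$ are switching times, so an opening step produces $w_*=v(1)-v(0)$. This point lies on the upper boundary of $Z$. Its height above the lower boundary is

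$$\int_0^1\big(E'(t)-E'(t+R\ell)\big)\,dt\ge R\ell .$$

The slope $s$ of $g$ lies in $[0,1]$. Consider the point $w_*-z(1,s)$ for $0<z\le z_1$, where $z_1=R\ell/(6\kappa)$. Since $-E'(t)\ge t$ for $t\ge0$, this point is at least $z/2$ below the upper boundary. The boundaries of $Z$ are $2\kappa$-Lipschitz, so it is also at least $R\ell-3\kappa z\ge z/2$ above the lower one. Hence $Z$ contains the open disc of radius $z/(6\kappa)$ about it.

We may therefore subtract $g$ repeatedly from $w_*$. Each move increases $z$ by at most $\ell\le z_1/2$, so we reach a point with $z\in[z_1/2,z_1]$. Its disc has radius at least $R\ell/(72\kappa^2)>4\kappa\ell$. By convexity, steering moves can follow the segment from there to $o_1$ inside $Z$. They end at a point $w_{**}$ within $\varrho/5$ of $o_1$. This finite path from $w_*$ to $w_{**}$ does not depend on $c$.

**Assembly.** Open at $w_*$, follow the fixed path to $w_{**}$, and proceed to $w_{**}-g(c)$. Then follow the fixed path backwards, translated by $-g(c)$. Since $Z$ is open, this is allowed when $\eta_0$ is small. We arrive at $w_*-g(c)$ and close with defect $g(c)$.

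All reflections start in fixed compact subsets of their lenses. Every steering decision has constant slack, so $O(\log N)$ digits suffice to compute it. ∎

### 4.3. Dominance of the two timings

The next lemma charges any schedule for deviating from the two intended timings. For $\eta>0$ and $w=(D,\Phi)$ with $D>2\eta$, let $\psi_w$ equal $0$ on $(-\infty,\eta]$, equal $\Phi$ on $[D-\eta,\infty)$, and be linear in between. Put $\psi_0=0$. In both cases,

$$\psi_w(D-\xi)=\Phi-\psi_w(\xi).\tag{6}$$

**Lemma 4.4.** Fix compact sets $K_{ab}\subset Z(\tau_a,\tau_b)$. For every sufficiently small $\eta>0$, there is $\mu>0$ with the following property.

Consider a step from $w=(D,\Phi)$ to $w'=(D',\Phi')$ with modes $a,b$ and defect $\delta$, where $|\delta|\le\eta$. If the step is a reflection, assume $w\in K_{ab}$. Then each non-zero vector among $w,w'$ has first coordinate greater than $6\eta$. Moreover, for $\xi\in[-\eta,D+\eta]$, $\xi'\in[-\eta,D'+\eta]$ and $t=\tau_a+\xi+\xi'$,

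$$E_G(t)\ \ge\ e_a+\psi_w(\xi)+\psi_{w'}(\xi')+\mu\min(|t-\tau_a|,|t-\tau_b|)-|\delta|.\tag{7}$$

*Proof.* There are finitely many pairs $a,b$, so we fix one. Put

$$(\Delta,\Gamma)=v_b-v_a,\qquad z=\xi+\xi',\qquad S=\psi_w(\xi)+\psi_{w'}(\xi'),\qquad H(z)=E_G(\tau_a+z)-e_a .$$

Then $-2\eta\le z\le\Delta+3\eta$.

If $a<b$, each non-zero vector among $w,w'$ is within $\eta$ of the compact set

$$K=\{(\Delta,\Gamma)\}\cup K_{ab}\cup\big((\Delta,\Gamma)-K_{ab}\big).$$

Every point of $K$ has positive coordinates and slope less than $P_a$. For small $\eta$, the first claim follows, and $\psi_w,\psi_{w'}$ are non-decreasing with slopes at most some fixed $P'<P_a$. Since $\xi,\xi'\ge-\eta$,

$$S\le P'\big((\xi-\eta)_++(\xi'-\eta)_+\big)\le P'z_+ ,$$

where $z_+=\max(z,0)$. If $a=b$, then $S=0$. There are four cases, and only the first two occur for a plain step.

1. If $z<0$, then $S=0$. By (P2), $H(z)$ is bounded below by a positive constant.
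2. If $z\ge\Delta$, then $H(z)=\Gamma+P_b(z-\Delta)$, while $S\le\Phi+\Phi'\le\Gamma+|\delta|$.
3. If $0\le z<z_0$, where $z_0=(\tau_{a+1}-\tau_a)/2$, then $H(z)-S\ge(P_a-P')z$.
4. Suppose that $z_0\le z<\Delta$. Let $\Pi$ be the convex hull of $K\cup\{0\}$. Every point of $\Pi$ other than $0$ and $(\Delta,\Gamma)$ lies strictly below the graph of $y\mapsto E(\tau_a+y)-e_a$.

   Let $\mathcal E$ be the closure of $\{(y,y'):z_0\le y<\Delta,\ y'\ge H(y)\}$. By (P1), it lies on or above that graph. It omits $0$, and by (P2) it omits $(\Delta,\Gamma)$. Thus $\Pi$ and $\mathcal E$ are at a positive distance $\mu_1$, which does not depend on $\eta$.

   The point $(\xi,\psi_w(\xi))$ is within $\eta$ of the segment $[0,w]$, and likewise for $w'$. Hence $(z,S)$ is within $3\eta$ of $\Pi$. For $\eta\le\mu_1/6$, this gives $H(z)-S\ge\mu_1/2$.

In each case, (7) holds for a sufficiently small $\mu$. ∎

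### 4.4. Reduction from Subset Sum

An instance of Subset Sum consists of positive integers $\nu_1,\dots,\nu_m\le T$. A solution is a set $I$ with $\sum_{l\in I}\nu_l=T$. The size of our encoding depends on how accurately short switches can represent small durations.

**Definition 4.5 (Rich machine).** Let $U$ be given by Lemma 4.3. The machine is *$d$-rich* if, for all large $N$ and all $z\in[0,2]$, some $c\in\mathbb Z^U$ satisfies $|c|_\infty\le N$ and $|g(c)-(z,0)|\le N^{-d}$.

**Theorem 4.6.** Suppose that $\boldsymbol\theta$ is $d$-rich and $\gamma(\boldsymbol\theta)<d$. Then, for some $\varepsilon>0$, a randomised algorithm with access to $\boldsymbol\theta$ runs in time $O(T^{1-\varepsilon}m^{O(1)})$ and finds a solution of every solvable Subset Sum instance with probability at least $2/3$.

*Proof.* We may take $d$ rational. Fix a rational $\eta\le\min(\eta_0,1,\tau_1/3)$ for which Lemma 4.4 holds. For a large constant $A$, put

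$$\upsilon=\frac{\eta}{8mT},\qquad\zeta=\frac{\upsilon}{Am},\qquad N=\big\lceil(4/\zeta)^{1/d}\big\rceil.$$

Integer programmes in a fixed number of variables are solvable in polynomial time (Lenstra 1983). Using richness and $O(\log N)$-digit approximations, we can therefore find, for any $z\in[0,2]$, a vector $c$ with $|c|_\infty\le N$ and $|g(c)-(z,0)|\le\zeta$. This takes time $(\log N)^{O(1)}$.

**The instance.** By Lemma 4.3, build for each $l$ a switch whose defect satisfies $|\delta_l-(\upsilon\nu_l,0)|\le\zeta$. Then $\sum_l|\delta_l|\le\eta/4$. Concatenate the switches, and append plain steps as specified below.

Let step $i$, for $1\le i<n$, lead from $w_i=(D_i,\Phi_i)$ to $w_{i+1}$ with modes $a_i,b_i$. Define reference points $Q_i=(X_i,W_i)$ by

$$Q_1=0,\qquad Q_{i+1}=Q_i+w_i+v_{a_i}.$$

The plain steps serve to make the final time an integer. Let $X$ be the reference time after the last switch, and put

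$$X'=X+2N\sum_{j=1}^k\tau_j+\upsilon T+(m+1)\zeta .$$

Choose an integer $M\in[X',X'+2]$, and find $c$ as above for $z=M-X'$. For each $1\le j\le k$, append $2N+c_{j-1}-c_j\ge0$ plain steps in mode $j$, where $c_j=0$ for $j\notin U$. This gives

$$m\zeta\le M-X_n-\upsilon T\le(m+2)\zeta .\tag{8}$$

Task $1$ has window $\{0\}$, and task $n$ has window $\{M\}$. Every other task $i$ has a window that contains $[X_i-\eta/2,\,X_i+D_i+\eta/2]$ and is contained in $[X_i-\eta,\,X_i+D_i+\eta]$. The latter containment also holds for tasks $1$ and $n$. We choose all window ends as multiples of a fixed power of two below $\eta/8$, and give all tasks processing time $1$. There are $n=O(mN)$ tasks.

**The intended schedules.** Adding the short vector $v_{a_i}$ leads from $Q_i+w_i$ to $Q_{i+1}$. Adding the long vector $v_{b_i}$ leads from $Q_i$ to $Q_{i+1}+w_{i+1}$ plus the defect of the step. Each switch therefore has two timings in which short and long modes alternate. The one ending with a short mode reproduces the total increment of $Q$. The other adds the defect.

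For a set $I$, use the second timing exactly in the switches $l\in I$. This respects the windows of tasks $1,\dots,n-1$, and the total time and energy are $Q_n+\sum_{l\in I}\delta_l$. Taking $I=\emptyset$ and prolonging the last idle period shows that the instance is feasible.

If $I$ is a solution, then by (8) the last period must be prolonged by an amount in $[0,(2m+2)\zeta]$. This costs at most $P_0$ per unit of time. The optimum is then at most $W_n+O(m\zeta)$. Here and below, the constants in $O(m\zeta)$ do not depend on $A$.

**All other schedules.** For any feasible $x$, put

$$\xi_i=X_i+D_i-x_i,\qquad\xi_i'=x_{i+1}-X_{i+1},\qquad\pi_i=W_i+\psi_{w_i}(x_i-X_i).$$

The $i$th idle period has length $t_i=\tau_{a_i}+\xi_i+\xi_i'$. By (6),

$$\pi_{i+1}-\pi_i=e_{a_i}+\psi_{w_i}(\xi_i)+\psi_{w_{i+1}}(\xi_i').$$

Let $\epsilon_i$ be the distance from $t_i$ to $\{\tau_{a_i},\tau_{b_i}\}$. Since $\pi_1=0$ and $\pi_n=W_n$, summing (7) yields

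$$\sum_iE_G(t_i)\ge W_n+\mu\sum_i\epsilon_i-m\zeta.\tag{9}$$

For the last term, note that the loss $|\delta|$ in (7) arises only in case 2 of its proof. There $\Phi+\Phi'$ differs from $\Gamma$ by exactly the energy coordinate of $\delta$. The loss is therefore at most the absolute value of that coordinate, which is at most $\zeta$ for each switch.

Suppose that a solution exists and that $x$ is within $\zeta$ of optimal. By (9), $\sum_i\epsilon_i=O(m\zeta)$, which is at most $\eta$ for large $A$. Call a period in a switch short or long according to whether $\tau_{a_i}$ or $\tau_{b_i}$ is nearer.

A short period has $\xi_i,\xi_i'\le2\eta$. A long period has $D_i-\xi_i\le3\eta$ and $D_{i+1}-\xi_i'\le3\eta$. Inside a switch, $\xi_i'+\xi_{i+1}=D_{i+1}>6\eta$. Short and long periods must therefore alternate.

Let $I'$ be the set of switches that end with a long period. Adding all the periods gives

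$$M=X_n+\upsilon\sum_{l\in I'}\nu_l+O(m\zeta).$$

By (8), $\big|\sum_{l\in I'}\nu_l-T\big|=O(1/A)$. For large $A$ this integer is zero, so $I'$ is a solution.

**Running time.** Choose $\gamma$ with $\gamma(\boldsymbol\theta)<\gamma<d$. We run the scheduling algorithm with $L=O(\log(mT))$ on $n=O(m(m^2T)^{1/d})$ tasks. Including the construction, the time is $T^{\gamma/d}(m+\log T)^{O(1)}$. ∎

## 5. Electric furnaces: typical and exceptional standby temperatures

It remains to determine how well separated, and how rich, the modes of a furnace are. We consider two families of machines.

- The *unrestricted family* consists of all tuples $\boldsymbol\theta$, with Lebesgue measure.
- The *arithmetic family* is defined by $h(\theta_j)=jq$, with Lebesgue measure on $0<q<h(\theta_{\min})/k$. Explicitly, $\theta_j=\theta_\infty-(\theta_\infty-\theta_0)\exp(\lambda jq)$.

Write $\tau=F(h)$ for the switching time as a function of the reheating time. The derivative $F'$ lies between two positive constants on $[0,h(\theta_{\min})]$. Hence there is $k_0$, depending only on the furnace and $\theta_{\min}$, such that all arithmetic machines with $k\ge k_0$ are fine.

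### 5.1. Arithmetic properties of the modes

For the unrestricted family we use $(\tau_1,\dots,\tau_k)$ as coordinates. It suffices to work with the uniform distribution on a product $J_1\times\dots\times J_k$ of disjoint compact intervals of positive numbers. Countably many such products cover the family.

**Lemma 5.1.** In both families, almost every machine satisfies (5). For $k\ge2$, almost every unrestricted machine satisfies (4) with $\sigma=\Omega(n^{-(k-2)/2-\varepsilon})$, for every $\varepsilon>0$.

*Proof.* Fix a non-zero $c\ge0$. Regard $\sum_jc_j\tau_j$ as a function of $q$, or of a coordinate $\tau_j$ with the largest coefficient. It is increasing, with derivative of order $|c|$. It is therefore within $z$ of an integer with probability $O(z)$. Since $\sum_c|c|^{-k-1}<\infty$, the Borel–Cantelli lemma gives (5).

For (4), a vector $c$ with one non-zero entry gives a sum bounded away from zero. Otherwise, let $c_i,c_j$ be two entries of largest absolute value. The map

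$$(s,t)\mapsto c_iv(s)+c_jv(t)$$

is injective on $J_i\times J_j$, because chords over disjoint intervals have different slopes. Its Jacobian has absolute value $|c_ic_j|\,|E'(s)-E'(t)|=\Omega(|c_ic_j|)$. Thus $|\sum_lc_lv_l|\le z$ has probability $O(z^2/|c_ic_j|)$.

Summing over $|c|_\infty\le n$ gives $O(z^2n^{k-2}\log^2n)$. For $z=n^{-(k-2)/2-\varepsilon}$, this is summable over powers of two $n$, and Borel–Cantelli applies again. In both arguments, exact zeros have probability zero, so the finitely many exceptions affect only the constant. ∎

For richness we need two published results.

- **Transference** (Banaszczyk 1993). For a Euclidean lattice of rank $r$, the covering radius times the length of a shortest non-zero dual vector is at most $r/2$.
- **Extremality** (Kleinbock and Margulis 1998). Let $1,\varphi_1,\dots,\varphi_s$ be real analytic functions on an interval, linearly independent over $\mathbb R$. For almost every $q$ and every $\varepsilon>0$, all non-zero integers $y$ satisfy $\max_j\|y\varphi_j(q)\|=\Omega(|y|^{-1/s-\varepsilon})$.

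**Lemma 5.2.** For $k\ge C_0+3$, almost every unrestricted machine is $d$-rich for all $0<d<|U|/2-1$. For $k\ge k_0$, almost every arithmetic machine is $d$-rich for all $0<d<k-3$.

*Proof.* Let $\mathsf A$ be a real $s\times r$ matrix of rank $s$. Suppose that the following holds for all large powers of two $N$:

$$\text{no }y\in\mathbb Z^r\setminus\{0\}\text{ and }\chi\in\mathbb R^s\text{ satisfy }\ |\chi|\le N^d\ \text{ and }\ |y-\mathsf A^{\mathsf T}\chi|\le1/N.\tag{10}$$

Equip $\mathbb R^r$ with the norm whose square is $|c|^2/N^2+N^{2d}|\mathsf Ac|^2$. The squared dual norm of $y$ is

$$\min_\chi\big(N^2|y-\mathsf A^{\mathsf T}\chi|^2+N^{-2d}|\chi|^2\big).$$

By (10), this is at least $1$ for every non-zero integer vector $y$. By transference, $\mathbb Z^r$ has covering radius at most $r/2$.

Given $z$ in a bounded subset of $\mathbb R^s$, choose a bounded real solution of $\mathsf Ac=z$, and take a nearest integer vector $c$ in this norm. It satisfies $|c|=O(N)$ and $|\mathsf Ac-z|=O(N^{-d})$. A slight decrease of $d$ absorbs the constants and the restriction to powers of two. It therefore suffices to verify (10) for suitable matrices.

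**Unrestricted family.** Fix any set $U$ of $r\ge3$ cells, and let $\mathsf A$ have columns $g_j$ for $j\in U$. Its rank is $2$. If (10) fails, then $|\chi|=\Omega(1)$ because $y\ne0$. Rounding $\chi$ to the grid $N^{-1}\mathbb Z^2$ gives one of $O(N^{2d+2})$ vectors with

$$\|\chi\cdot g_j\|=O(1/N)\quad\text{for all }j\in U.\tag{11}$$

Fix such a grid vector. The derivative of $t\mapsto\chi\cdot v(t)$ is $\chi_1+\chi_2E'(t)$. The sets $E'(J_j)$ are disjoint and compact, so this derivative has absolute value of order $|\chi|$ throughout every $J_j$ except possibly one, say $J_{j_0}$.

Reveal $\tau_{j_0}$ first, and then the other times in order of increasing $|j-j_0|$. Each newly revealed time determines exactly one new cell vector. Conditionally on the earlier times, that vector satisfies the bound in (11) with probability $O(1/N)$. Hence (11) has probability $O(N^{-r})$, and (10) fails with probability $O(N^{2d+2-r})$.

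For $d<r/2-1$, this is summable over powers of two. There are finitely many sets $U$, so the conclusion holds almost surely for all of them, including the one given by Lemma 4.3.

**Arithmetic family.** All cells belong to $U$, and $e_j=\bar ujq$. For $1\le j\le k-2$ we therefore have

$$g_{j+1}-g_j=(f_j(q),0),\qquad f_j(q)=F(jq)-2F((j+1)q)+F((j+2)q).$$

Each $f_j$ is positive, because $F(h)=E^{-1}(\bar uh)$ is strictly convex.

The function $F$ is analytic on $(0,h_*)$, where $h_*=h(0)$, and tends to infinity at $h_*$. Consider a non-trivial linear relation among $F(q),\dots,F(kq)$ whose last term is $F(jq)$. It extends analytically to $(0,h_*/j)$. As $q\to h_*/j$, only the last term is unbounded, which is impossible. These functions are thus linearly independent, and so are $f_1,\dots,f_{k-2}$.

Take $\mathsf A=(f_1,\dots,f_{k-2})$. If (10) fails for a large $N$, then $|\chi|=\Omega(1)$, so $0<|y_1|=O(N^d)$ and $\|y_1f_j/f_1\|=O(1/N)$ for all $j$. Apply extremality to the $k-3$ functions $f_j/f_1$ with $j\ge2$. For almost every $q$, it excludes this whenever $d<k-3$.

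Finally, an integer combination of the vectors $g_{j+1}-g_j$ is an integer combination of the $g_j$ with coefficients at most twice as large. ∎

### 5.2. The exponents

Abboud et al. (2022) proved that, under SETH, for every $\varepsilon>0$ there is $\varepsilon'>0$ such that Subset Sum cannot be solved in time $O(T^{1-\varepsilon}2^{\varepsilon'm})$. We assume SETH for bounded-error randomised algorithms, so this conclusion applies to such algorithms too.

**Theorem 5.3.** The following upper bounds hold unconditionally, and the lower bounds hold under SETH.

1. For $k\ge2$ and almost every machine in the unrestricted family,
$$\frac{k-C_0}{2}-1\ \le\ \gamma(\boldsymbol\theta)\ \le\ \frac k2+2 .$$
For almost every fine machine, $\gamma(\boldsymbol\theta)\ge(k-3)/2$.
2. For $k\ge k_0$ and almost every machine in the arithmetic family,
$$k-3\ \le\ \gamma(\boldsymbol\theta)\ \le\ k+2 .$$

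The lower bounds already hold for $L=O(\log n)$ and for task data that are integers of size $O(n)$ in a time unit depending only on the machine.

*Proof.* For the upper bounds, round the parameters by Lemma 3.4 and apply Theorem 3.3. Lemma 5.1 supplies (5) in both families and (4) in the unrestricted one. Rounding changes the sums in (4) by $O(n\zeta)$, so $O(L+\log n)$ digits preserve (4) up to a factor of two. The resulting exponents are $k+2$ and $3+(k-2)/2=k/2+2$.

Now suppose that one of the lower bounds fails on a set of parameters that is not null. Bounds of at most $1$ are trivial, so we may assume that Lemma 5.2 applies. By that lemma and Theorem 4.6, almost every machine in this set admits a Subset Sum algorithm that has access to $\boldsymbol\theta$ and runs in time $O(T^{1-\varepsilon}m^{O(1)})$ for some $\varepsilon>0$. We remove the access to $\boldsymbol\theta$ by a standard random-oracle argument (cf. Bennett and Gill 1981).

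Answer requests for temperatures by a fixed procedure that reads the binary digits of the parameter, which is $\boldsymbol\theta$ or $q$. For $q$, this uses the fact that $l$ digits of an exponential can be computed in time $l(\log l)^{O(1)}$ (Brent 1976).

There are countably many programs and, with rational constants, countably many time bounds. For each such pair, the parameters on which the program succeeds within the bound form a Borel set. Hence one pair succeeds on a set of positive measure.

Draw the parameter at random, generating its digits on demand. Run this program up to its time bound, and check the subset it returns. Every solvable instance is then solved with probability at least a fixed positive constant, and no unsolvable instance is accepted. A constant number of repetitions contradicts the bound of Abboud et al.

The last assertion holds because the proof of Theorem 4.6 uses only such instances. In particular, the plain steps ensure $n\ge N$, so $L=O(\log n)$. ∎

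**Corollary 5.4.** Assume SETH, and let $k\ge k_0$ and $\varepsilon>0$. No algorithm finds an optimal schedule for all tasks and all transition graphs with $k$ standby modes, both of precision $L$, in time $n^{k-3-\varepsilon}(L+\log n)^{O(1)}$. In particular, no algorithm has running time $f(k)\,(nL)^{O(1)}$ with an exponent independent of $k$.

*Proof.* By Lemmas 3.4 and 5.1, such an algorithm would give $\gamma(\boldsymbol\theta)\le k-3-\varepsilon$ for almost every arithmetic machine. This contradicts Theorem 5.3. ∎

## 6. Comparison with existing approaches

Under SETH, Corollary 5.4 answers the question of Benedikt et al. (2021) negatively. Theorem 5.3 shows more: the obstruction is present in almost every transition graph of their own furnace that has sufficiently many modes.

Being close to a concave function does not help. By (P1), if consecutive times among $\tau_0,\dots,\tau_k$ differ by at most $\Delta$, then $0\le E_G-E\le\frac12\max|E''|\,\Delta^2$ on $[0,\tau_k]$. As typical modes are added, the energy function approaches one that admits a cubic algorithm, while the exponent tends to infinity.

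The time-indexed method of Aghelinejad et al. (2019), as adapted by Benedikt et al. (2021), takes $O(|H|^2n)$ steps on a horizon of $|H|$ intervals. Our hard instances have horizon $O(n)$, but their switching times are not multiples of the time step. The lower bounds thus also limit the accuracy that a coarse time grid can guarantee.

**Remark 2.** The lower bounds concern an absolute accuracy of order $n^{-O(k)}$, so they do not exclude fast algorithms with a fixed relative error. The constants $C_0$ and $k_0$ are large and have not been optimised. We obtain no non-trivial lower bound for graphs with one or two standby modes. Theorem 5.3 also does not certify any particular list of temperatures.

## 7. Conclusions

Restricting a bilinear furnace to $k$ standby temperatures replaces a cubic scheduling problem by one whose exponent, for high-accuracy solutions and under SETH, typically grows linearly with $k$. The exponent is $k/2+O(1)$ for almost all temperatures in a fixed range above the ambient one. It is $k+O(1)$ for almost all machines with reheating times $q,\dots,kq$. A single dynamic programme is optimal in both cases, up to an additive constant in the exponent.

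It remains open to find the exact additive constants, especially for small $k$. Another question is the exponent for explicitly given, equally spaced temperatures. Theorems 3.3 and 4.6 connect it with the Diophantine behaviour of the logarithms that define their switching times and energies.
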